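\documentclass[11pt,a4paper]{article}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sT}{\mathscr T}
\newcommand{\sS}{\mathscr S}
\newcommand{\hR}{\widehat R}
\newcommand{\Acl}{A^{\rm cl}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Mixing Types in Scalar Linear-Quadratic Mean Field Games\\ with Strong Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether types that separately have unique mean field equilibria
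still have one when mixed, in Liu's scalar entropy-regularized
linear-quadratic game with controlled diffusion. We prove that they do
under a sign condition on the mean loadings and a condition on the
individual closed-loop rates. Neither condition limits the coupling
strength. If the diffusion contains neither the action nor the mean, it
suffices that the mean enters all drifts with one sign and that each
terminal closed-loop rate is at most half the discount rate. Every type
law then has exactly one equilibrium at every horizon, and an explicit
iteration converges to it geometrically. Neither condition can be
omitted. Without the first, two types can have no equilibrium. Without
the second, unique solvability can fail for three types with equal
loadings. For additive noise and an analogous terminal condition, the
positive result extends to convex state costs with bounded second
derivatives and Lipschitz mean couplings that are monotone in a common
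direction.
\end{abstract}

\section{Introduction}

The Nash approximation supplied by a mean field game starts from a mean
path that the optimal responses reproduce \cite{HMC06,LL07}. Liu
\cite{Liu26} proves an $O(1/N)$ Nash bound at any such path for scalar
entropy-regularized linear-quadratic (LQ) games with continuous types.
The path is obtained in two cases \cite[Proposition~3.1]{Liu26}. A single
type has a unique equilibrium for every horizon and every drift coupling,
subject to a sign condition on the diffusion. A general type law is
treated by contraction, which is verified for short horizons or weak
coupling. We ask whether the first conclusion survives the mixing of
types.

The same division appears in earlier work. Huang, Caines and Malham\'e
\cite{HCM07} use a contraction condition for nonuniform agents.
Bensoussan et al.\ \cite{BSYY16} prove unique solvability for homogeneous
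scalar games under a convexity assumption. In higher dimension they bound
the drift coupling and give numerical examples of nonexistence. Huang and
Zhou \cite{HZ20} analyze the two-point boundary value problem of the
homogeneous game. Recent results for heterogeneous populations include
the sufficient conditions of Wang and Xia \cite{WX26} for kernel
interactions and the displacement monotone LQ theory of Redaelli
\cite{Red26}.

For nonlinear games, uniqueness at arbitrary horizons follows from
Lasry--Lions monotonicity \cite{LL07}, displacement monotonicity
\cite{MM24} or anti-monotonicity \cite{MZ22}. Graber and M\'esz\'aros
\cite{GM23} add conditions that make the consistency residual monotone in
a Hilbert space, and they conjecture that further criteria exist.
Submodular games \cite{DFFN21} have order-preserving response maps, but
may have several equilibria.

We give a criterion of a different kind. Suppose that the drift receives
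a foreseen upward push. In suitably discounted variables, the players
resist it on average both before and after it arrives, but they have not
reversed its effect by the terminal time. This property is expressed by
linear inequalities, so it passes to mixtures of types. We show that it
forces a unique fixed point, whatever the strength of the coupling. The
response map need not preserve order, and its residual need not be
monotone in $L^2$ (Remark~\ref{rem:monotone}).

In Liu's model the property follows from a sign condition and a rate
condition (Theorem~\ref{thm:main}). Coefficient inequalities give both at
all horizons (Corollary~\ref{cor:horizons}). Under the two conditions,
every finite type profile has a decentralized $O(1/N)$-Nash equilibrium
(Corollary~\ref{cor:nash}). If either is omitted, mixing can destroy
unique solvability (Propositions~\ref{prop:two} and~\ref{prop:three}).
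The criterion also applies to a class of nonlinear games with convex
costs and additive noise (Theorem~\ref{thm:convex}). We know of no
earlier uniqueness theorem covering these heterogeneous games at
arbitrary coupling strength.

The proof uses three classical devices. These are the separation of
forward and backward modes in LQ control \cite{WK72}, the shift used in
monotone iteration \cite{Sat72}, and the passage from order preservation
to an $L^1$ estimate due to Crandall and Tartar \cite{CT80}.

Section~\ref{sec:game} recalls the model. Section~\ref{sec:main} proves
unique solvability, and Section~\ref{sec:failure} gives the
counterexamples. Section~\ref{sec:convex} treats convex costs.
Section~\ref{sec:illustration} applies the conditions to the example of
\cite{Liu26}, and Section~\ref{sec:conclusions} records the limits of the
results.

\section{Game and Consistency}
\label{sec:game}

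\paragraph{Notation.}
For functions of time, $\|\cdot\|_p$ is the norm of $L^p(0,T)$ and
inequalities are pointwise. We write $\mathcal H$ for differential
entropy and $D_{\rm KL}$ for relative entropy. The type is suppressed
when it is fixed.

We use the model of \cite{Liu26}, with horizon $T>0$, discount rate
$\beta>0$, temperature $\gamma>0$ and common initial state $x_0$.

\begin{assumption}
\label{ass:LQ}
The coefficients $A,\bar A,B,C,\bar C,D,\sigma,Q,\bar Q,R,H,\bar H$ are
continuous functions on a compact set $\Theta\subset\bR^d$, with
$B\ne0$, $\sigma,Q,R,H>0$ and $\bar Q,\bar H\ge0$.
\end{assumption}

Player $i$ has type $\theta_i$ and chooses an action density $\pi_{i,t}$
with mean $u^i_t$ and variance $v^i_t$. With $\bar m_N=N^{-1}\sum_jX^j$,
its state and cost are
\begin{align*}
dX^i={}&(A_iX^i+\bar A_i\bar m_N+B_iu^i)dt
+\sqrt{(\sigma_i+C_iX^i+\bar C_i\bar m_N+D_iu^i)^2+D_i^2v^i}\,dW^i,\\
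J_i^N={}&\bE\int_0^Te^{-\beta t}\Bigl[\tfrac{Q_i}2(X^i)^2
+\tfrac{\bar Q_i}2\bar m_N^2+\tfrac{R_i}2\bigl((u^i)^2+v^i\bigr)
-\gamma\mathcal H(\pi_{i,t})\Bigr]dt\\
&+e^{-\beta T}\bE\Bigl[\tfrac{H_i}2(X^i_T)^2
+\tfrac{\bar H_i}2\bar m_N(T)^2\Bigr].
\end{align*}
The Brownian motions are independent. Let $J^\theta(\pi;m)$ be the cost
of type $\theta$ when $\bar m_N$ is replaced by $m\in C([0,T])$.

We recall the solution of this control problem from
\cite[Section~3]{Liu26}. The equation
\begin{equation}
\label{eq:riccati}
\dot P=f(P),\quad P(T)=H,\qquad
f(p)=(\beta-2A-C^2)p+\frac{(B+DC)^2p^2}{R+D^2p}-Q,
\end{equation}
has a positive solution, continuous in time and type. Put
\[
\hR=R+D^2P,\qquad K=\frac{(B+DC)P}{\hR},\qquad
\Acl=A-BK,\qquad g=\frac{B^2}{\hR}.
\]
Define $\eta[m]$, $k[m]$ and $\mu[m]$ by
\begin{equation}
\label{eq:response}
\begin{aligned}
\dot\eta&=(\beta-\Acl)\eta-P\bigl[\bar Am+(C-DK)(\sigma+\bar Cm)\bigr],
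&\eta(T)&=0,\\
k&=\bigl[B\eta+DP(\sigma+\bar Cm)\bigr]/\hR,\\
\dot\mu&=\Acl\mu+\bar Am-Bk,&\mu(0)&=x_0.
\end{aligned}
\end{equation}
The optimal policy is $\pi_\theta^m=\mathcal N(-Kx-k[m],\gamma/\hR)$, and
its state has mean $\mu_\theta[m]$. For any admissible Markov policy $\pi$,
\begin{equation}
\label{eq:gap}
J^\theta(\pi;m)-J^\theta(\pi_\theta^m;m)
=\gamma\,\bE\int_0^Te^{-\beta t}
D_{\rm KL}\bigl(\pi_t\,\|\,\pi_\theta^m(\cdot\mid t,X_t)\bigr)dt.
\end{equation}
For a probability law $F$ on $\Theta$, an equilibrium is a fixed point in
$C([0,T])$ of
\[
\sT_F[m]=\int_\Theta\mu_\theta[m]\,F(d\theta).
\]

Suppose that each player $j$ uses $\pi^m_{\theta_j}$. Let
$\varepsilon_{i,N}(\theta^N;m)$ be the supremum of player $i$'s cost
reduction over admissible deviations, which may use all types and state
histories. Admissibility requires a nonexplosive, pathwise unique strong
solution and integrability of the second action moment and the entropy.
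Write $F_N=N^{-1}\sum_j\delta_{\theta_j}$. By
\cite[Corollary~4.2]{Liu26}, for $N\ge2$ and $\|m\|_\infty\le M$,
\begin{equation}
\label{eq:liu}
\max_i\varepsilon_{i,N}(\theta^N;m)
\le C_M\Bigl(\frac{1+\gamma}N+\|\sT_{F_N}[m]-m\|_2^2\Bigr),
\end{equation}
where $C_M$ is independent of $N,\theta^N,\gamma$.

\section{Unique Solvability for Mixed Types}
\label{sec:main}

The input $m$ enters the backward and forward equations in
\eqref{eq:response} through
\begin{equation}
\label{eq:loadings}
b^\eta=\bar A+(C-DK)\bar C,\qquad
b^\mu=\bar A-\frac{BDP\bar C}{\hR}=b^\eta-\frac{C\bar CR}{\hR}.
\end{equation}
We also use the solution $\Gamma\ge0$ of
\begin{equation}
\label{eq:gamma}
\dot\Gamma=(2\Acl-\beta)\Gamma+g,\qquad\Gamma(0)=0.
\end{equation}

\begin{assumption}
\label{ass:main}
There are $\chi\in\{-1,1\}$ and $\rho\in C([0,T])$, common to all types,
such that on $[0,T]\times\Theta$
\begin{align}
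&\chi b^\eta\ge0,\qquad\chi(b^\mu-P\Gamma b^\eta)\ge0,\label{eq:sign}\\
&\Acl\le\rho,\qquad(\rho-\Acl)\Gamma\le g.\label{eq:rate}
\end{align}
\end{assumption}

We call \eqref{eq:sign} the sign condition and \eqref{eq:rate} the rate
condition. The rate condition does not involve $\bar A$ or $\bar C$. The
assumption is preserved when $(\bar A,\bar C)$ is multiplied by any real
constant.

Put $\omega(t)=\exp(-\int_0^t\rho)$. Let $I_t=[0,t]$ if $\chi=-1$ and
$I_t=[t,T]$ if $\chi=1$. For $L>0$ and a map $\sT$ on $C([0,T])$, define
the corrected update
\begin{equation}
\label{eq:update}
\sS[m](t)=\sT[m](t)
-L\int_{I_t}e^{-L|t-s|}\frac{\omega(s)}{\omega(t)}\,(\sT[m]-m)(s)\,ds.
\end{equation}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:LQ} and~\ref{ass:main}, fix $L>0$ with
$L\ge\sup_{t,\theta}|b^\mu|$. For every type law $F$, the map $\sT=\sT_F$
has exactly one fixed point $m^*=m_F^*$. For all $m\in C([0,T])$ and
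$n\ge1$,
\begin{align}
\|\omega(m-m^*)\|_1&\le2e^{LT}\|\omega(\sT[m]-m)\|_1,
\label{eq:residual}\\
\|\omega(\sS^n[m]-m^*)\|_\infty
&\le L(1-e^{-LT})^{n-1}\|\omega(m-m^*)\|_1.
\label{eq:convergence}
\end{align}
Moreover, $\sup_F\|m_F^*\|_\infty<\infty$.
\end{theorem}

To verify the conditions at all horizons, set
\[
a=A-\beta/2,\qquad\Delta=B(B+DC)-aD^2,\qquad\psi(p)=\Delta p-aR.
\]

\begin{corollary}
\label{cor:horizons}
Under Assumption~\ref{ass:LQ}, the rate condition holds for every $T$,
with $\rho=\beta/2$, if each type satisfies
\begin{equation}
\label{eq:algebraic}
\Delta\ge0,\qquad\psi(H)\ge0,\qquad
\Delta f(H)\le\frac{\psi(H)^2}{R+D^2H}.
\end{equation}
For $D=0$, these inequalities reduce to $A-B^2H/R\le\beta/2$. The sign
condition holds if $\chi b^\eta\ge0$ and $\chi C\bar C\le0$ on
$[0,T]\times\Theta$.

In particular, suppose that \eqref{eq:algebraic} holds, $\bar C=0$, and
$\bar A$ does not take both signs. Then every type law has exactly one
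equilibrium at every horizon.
\end{corollary}

The next corollary applies the theorem to the empirical type law. Once
$m^*_{F_N}$ is announced, each player needs only its own type and state.

\begin{corollary}
\label{cor:nash}
Under Assumptions~\ref{ass:LQ} and~\ref{ass:main}, there is $C_*$ such
that, for all $N\ge2$, $\theta^N\in\Theta^N$ and $\gamma>0$,
\[
\max_i\varepsilon_{i,N}(\theta^N;m^*_{F_N})\le C_*(1+\gamma)/N.
\]
\end{corollary}

We first prove a fixed point criterion for nonlinear maps. We then verify
it type by type.

\subsection{A Fixed Point Criterion}

\begin{lemma}
\label{lem:criterion}
Let $\sT$ map $C([0,T])$ into itself, and fix $\chi\in\{-1,1\}$,
$\rho\in C([0,T])$ and $L>0$. Suppose that, whenever $m_1\ge m_2$, the
function $w=\chi(\sT[m_1]-\sT[m_2])$ is absolutely continuous and
\begin{equation}
\label{eq:criterion}
w(0)=0,\qquad\dot w\le\rho w+L(m_1-m_2)\ \text{ a.e.},\qquad w(T)\ge0.
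\end{equation}
Then $\sT$ has exactly one fixed point $m^*$, and
\eqref{eq:residual}--\eqref{eq:convergence} hold.
\end{lemma}

\begin{proof}
Replacing $\sT$ by $m\mapsto\omega\sT[m/\omega]$, we may take $\rho=0$ and
$\omega=1$. Write $d=\sT[m]-m$ and
\[
z(t)=L\int_{I_t}e^{-L|t-s|}d(s)ds,\qquad\sS[m]-m=d-z.
\]
Then $\dot z=\chi L(z-d)$, and $z$ vanishes at one endpoint of $[0,T]$.
Thus $d=z$ forces $z=0$, and $\sS$ has the same fixed points as $\sT$.

Let $h=m_1-m_2\ge0$, $y=\sS[m_1]-\sS[m_2]$ and $r=Lh-\dot w$. By
\eqref{eq:criterion},
\begin{equation}
\label{eq:mass}
r\ge0,\qquad w(T)\ge0,\qquad w(T)+\int_0^Tr\,dt=L\|h\|_1.
\end{equation}
Since $y=\chi w-(z_1-z_2)$ and $d_1-d_2=\chi w-h$, we have
$\dot y=\chi(Ly-r)$. The endpoint value is $y(0)=0$ if $\chi=-1$ and
$y(T)=w(T)$ if $\chi=1$. Hence
\[
y(t)=\begin{cases}
\displaystyle\int_0^te^{-L(t-s)}r(s)ds,&\chi=-1,\\[2ex]
\displaystyle e^{-L(T-t)}w(T)+\int_t^Te^{-L(s-t)}r(s)ds,&\chi=1.
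\end{cases}
\]
Put $\kappa=1-e^{-LT}$. Each exponential kernel is at most one and has
integral at most $\kappa/L$ in $t$. Equation \eqref{eq:mass} therefore
gives $y\ge0$ and
\begin{equation}
\label{eq:contraction}
\begin{aligned}
\|\sS[m_1]-\sS[m_2]\|_1&\le\kappa\|m_1-m_2\|_1,\\
\|\sS[m_1]-\sS[m_2]\|_\infty&\le L\|m_1-m_2\|_1.
\end{aligned}
\end{equation}

We have shown that $\sS$ preserves order. For arbitrary inputs, as in
\cite{CT80},
\[
|\sS[m_1]-\sS[m_2]|\le\sS[m_1\vee m_2]-\sS[m_1\wedge m_2].
\]
The two inputs on the right differ by $|m_1-m_2|$, so
\eqref{eq:contraction} holds for all pairs. Consequently,
\[
\|\sS^{n+1}[m]-\sS^n[m]\|_\infty\le L\kappa^{n-1}\|\sS[m]-m\|_1.
\]
The iterates converge uniformly. By \eqref{eq:contraction}, the limit is
the unique fixed point and \eqref{eq:convergence} holds. Finally,
$\|z\|_1\le\|d\|_1$ gives
\[
(1-\kappa)\|m-m^*\|_1\le\|\sS[m]-m\|_1\le2\|d\|_1,
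\]
which is \eqref{eq:residual}.
\end{proof}

\subsection{The Response of One Type}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a type and let $h=m_1-m_2\ge0$. The differences of the solutions of
\eqref{eq:response} satisfy
\begin{equation}
\label{eq:differences}
\begin{aligned}
\delta\dot\eta&=(\beta-\Acl)\delta\eta-Pb^\eta h,&\delta\eta(T)&=0,\\
\delta\dot\mu&=\Acl\delta\mu+b^\mu h-g\,\delta\eta,&\delta\mu(0)&=0.
\end{aligned}
\end{equation}
The function $\delta\eta$ depends only on future values of $h$. To
isolate the past values, set $\zeta=\delta\mu+\Gamma\delta\eta$.
Equations \eqref{eq:gamma} and \eqref{eq:differences} give
\begin{equation}
\label{eq:causal}
\dot\zeta=\Acl\zeta+(b^\mu-P\Gamma b^\eta)h,\qquad\zeta(0)=0.
\end{equation}
Variation of constants and \eqref{eq:sign} yield $\chi\delta\eta\ge0$ and
$\chi\zeta\ge0$. Substituting $\delta\mu=\zeta-\Gamma\delta\eta$ in
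\eqref{eq:differences}, we obtain
\[
\delta\dot\mu-\rho\,\delta\mu
=b^\mu h-(\rho-\Acl)\zeta-\bigl[g-(\rho-\Acl)\Gamma\bigr]\delta\eta.
\]
By \eqref{eq:rate}, the function $w_\theta=\chi\delta\mu_\theta$ satisfies
\[
w_\theta(0)=0,\qquad\dot w_\theta\le\rho w_\theta+Lh,\qquad
w_\theta(T)=\chi\zeta_\theta(T)\ge0.
\]
Both $w_\theta$ and $\dot w_\theta$ are continuous in time and type.
Since $\chi,\rho,L$ are common to all types, integration against $F$
gives \eqref{eq:criterion}. Lemma~\ref{lem:criterion} applies.

Taking $m=0$ and $n=1$ in \eqref{eq:residual}--\eqref{eq:convergence}
gives
\[
\|\omega m_F^*\|_\infty
\le\|\omega\sS[0]\|_\infty+L\|\omega m_F^*\|_1
\le2(1+LTe^{LT})\sup_\theta\|\omega\mu_\theta[0]\|_\infty.
\]
The last bound is finite and independent of $F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:horizons}]
For $\rho=\beta/2$ we have $\rho-\Acl=\psi(P)/\hR$. The rate condition
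therefore reads $\psi(P)\ge0$ and $\psi(P)\Gamma\le B^2$. Expanding the
square of $\psi(p)=B(B+DC)p-a(R+D^2p)$ gives, for $p\ge0$,
\begin{equation}
\label{eq:square}
B^2f(p)=\frac{\psi(p)^2}{R+D^2p}-\ell(p),\qquad
\ell(p)=B^2Q+a^2R+(BC-aD)^2p>0.
\end{equation}
If $\Delta=0$, then $\psi$ is constant. If $\Delta>0$, the time
derivative of $\psi(P)$ at any zero is $-\Delta\ell(P)/B^2<0$. In both
cases $\psi(H)\ge0$ implies $\psi(P)\ge0$ on $[0,T]$.

We next show that $\Xi(P)\le0$, where
\[
\Xi(p)=\Delta f(p)-\frac{\psi(p)^2}{R+D^2p}
=\Bigl(\frac\Delta{B^2}-1\Bigr)\frac{\psi(p)^2}{R+D^2p}
-\frac{\Delta}{B^2}\ell(p).
\]
This is immediate if $\Delta\le B^2$. It also holds if $f(H)\le0$,
because $f$ keeps its sign along a solution of the autonomous equation
\eqref{eq:riccati}. In the remaining case, $\Xi$ is convex on
$[0,\infty)$ and $f(0)<0<f(H)$. The solution stays in $[p_*,H]$, where
$p_*$ is the largest zero of $f$ in $(0,H)$. We have $\Xi(p_*)\le0$ by
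definition and $\Xi(H)\le0$ by \eqref{eq:algebraic}. Convexity proves the
claim.

Set $y=B^2-\psi(P)\Gamma$. Since $\dot\Gamma=(B^2-2\psi(P)\Gamma)/\hR$,
\[
\dot y=-\frac{\psi(P)}{\hR}y-\Xi(P)\Gamma\ge-\frac{\psi(P)}{\hR}y,
\qquad y(0)=B^2.
\]
Thus $y>0$, which proves the rate condition. If $D=0$, then $\Delta=B^2$
and only the second inequality of \eqref{eq:algebraic} is a restriction.

For the sign condition, write \eqref{eq:riccati} as
$-\dot P=(2\Acl-\beta)P+gP^2+Q+C^2PR/\hR$. Together with
\eqref{eq:gamma}, this gives
\[
\frac d{dt}(1-P\Gamma)=-gP(1-P\Gamma)+(Q+C^2PR/\hR)\Gamma.
\]
Hence $1-P\Gamma>0$. By \eqref{eq:loadings},
\[
\chi(b^\mu-P\Gamma b^\eta)=(1-P\Gamma)\chi b^\eta-\chi C\bar CR/\hR,
\]
which is nonnegative under the stated inequalities. If $\bar C=0$, then
$b^\eta=\bar A$, and the last assertion follows from
Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nash}]
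Apply \eqref{eq:liu} with $m=m^*_{F_N}$ and $M=\sup_F\|m_F^*\|_\infty$.
The residual term is zero.
\end{proof}

\begin{remark}
\label{rem:monotone}
Let $\bar C=0$ and $\bar A>0$. If $h\ge0$ is nonzero and vanishes near
zero, then \eqref{eq:causal} gives $\delta\mu=-\Gamma\delta\eta<0$ at
small positive times, whereas $\delta\mu(T)>0$. Thus $\sT_F$ neither
preserves nor reverses order.

If instead $h\ge0$ has integral one and support in $[0,s]$, then
\eqref{eq:differences} gives $\int_0^Th\,\delta\mu\,dt=\bar A/2+O(s)$,
uniformly in the type. Since $\delta\mu$ is linear in $\bar A$, the map
$m\mapsto m-\sT_F[m]$ fails to be monotone in $L^2$ after multiplying
$\bar A$ by a large constant. It cannot be monotone in the opposite
direction, because the linear part of $\sT_F$ is compact. Conditions
$\pm(\Sigma)$ of \cite{GM23}, with the mean path as parameter, therefore
do not give Theorem~\ref{thm:main}.
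\end{remark}

\section{Failure under Mixing}
\label{sec:failure}

Throughout this section there are finitely many types $k$, with masses
$p_k>0$, and
\[
B=R=\sigma=1,\qquad C=\bar C=D=\bar Q=\bar H=0,\qquad A_k=\beta/2+a_k.
\]
By \cite[Proposition~3.1]{Liu26}, a single type with $C(C+\bar C)\ge0$
has exactly one equilibrium at every horizon. This applies to each type
below.

\begin{proposition}
\label{prop:two}
For any $\bar A_1>0>\bar A_2$ and $x_0\ne0$, there are two types with
these loadings that satisfy \eqref{eq:algebraic}, a law $F$ and a horizon
$T$ for which no equilibrium exists. Moreover, there is $c>0$ such that
\[
\liminf_{N\to\infty}\max_i\varepsilon_{i,N}(\theta^N;m)\ge c
\]
for every fixed $m\in C([0,T])$, every $\gamma>0$ and every sequence of
type profiles with $F_N\to F$.
\end{proposition}

\begin{proposition}
\label{prop:three}
There are three equally weighted types with the same loading $\bar A>0$
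and a horizon at which, for each $x_0$, the set of equilibria is empty or
infinite.
\end{proposition}

Both proofs use the variables $\xi_k=e^{-\beta t/2}\mu_k$,
$y_k=-e^{-\beta t/2}(P_k\mu_k+\eta_k)$ and $\bar\xi=\sum_kp_k\xi_k$. By
\eqref{eq:riccati}--\eqref{eq:response}, this substitution gives a
bijection between equilibria $m=e^{\beta t/2}\bar\xi$ and solutions of
\begin{equation}
\label{eq:bvp}
\begin{aligned}
\dot\xi_k&=a_k\xi_k+y_k+\bar A_k\bar\xi,&\xi_k(0)&=x_0,\\
\dot y_k&=Q_k\xi_k-a_ky_k,&y_k(T)&=-H_k\xi_k(T).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Choose the masses so that $p_1\bar A_1=-p_2\bar A_2$, and call this
number $4\lambda$. Take $T=3\pi/(4\lambda)$ and
\[
(a_1,Q_1,H_1)=(-\lambda/2,\ 3\lambda^2/4,\ \lambda/2),\qquad
(a_2,Q_2,H_2)=(0,\ \lambda^2,\ \lambda).
\]
Then $a_k^2+Q_k=\lambda^2$ and $a_k-H_k=-\lambda$, so
\eqref{eq:algebraic} holds. Eliminating $y_k$ from \eqref{eq:bvp} gives
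\[
\ddot\xi_k=\lambda^2\xi_k+\bar A_k(\dot{\bar\xi}+a_k\bar\xi),\qquad
\dot\xi_k(T)=-\lambda\xi_k(T)+\bar A_k\bar\xi(T).
\]
Since $\sum_kp_k\bar A_k=0$ and $\sum_kp_k\bar A_ka_k=-2\lambda^2$,
averaging gives $\ddot{\bar\xi}=-\lambda^2\bar\xi$ and
$\dot{\bar\xi}(T)=-\lambda\bar\xi(T)$. Hence
\[
\bar\xi(0)=\bar\xi(T)(\cos\lambda T+\sin\lambda T)=0,
\]
contrary to $x_0\ne0$.

For the gain, fix $m$ and put $\nu=\sT_F[m]$. Here $P_k\equiv H_k$, and
both types have $\Acl=\beta/2-\lambda$. Averaging \eqref{eq:response}
gives
\begin{equation}
\label{eq:nu}
\dot\nu=\Acl\nu-\sum_kp_k\eta_k[m],\qquad\nu(0)=x_0.
\end{equation}
When all players use the policies for $m$,
\[
d\bar m_N=\Bigl[\Bigl(\Acl+\int\bar A\,dF_N\Bigr)\bar m_N
-\int\eta_\theta[m]\,F_N(d\theta)\Bigr]dt+\frac1N\sum_jdW^j.
\]
If one player of type $k$ switches to $\pi_k^\nu$, this drift changes by
$(\eta_k[m]-\eta_k[\nu])/N$. Gronwall's inequality gives
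$\sup_t\bE|\bar m_N-\nu|^2\to0$ under both profiles. The difference
between that player's state and its state for the prescribed mean $\nu$
tends to zero in the same sense. The costs are quadratic and the
entropies are constant, so \eqref{eq:gap} shows that the cost reduction
tends to
\[
J^k(\pi_k^m;\nu)-J^k(\pi_k^\nu;\nu)
=\frac12\int_0^Te^{-\beta t}|\eta_k[m]-\eta_k[\nu]|^2dt.
\]

Subtracting the equations \eqref{eq:nu} for the inputs $m$ and $\nu$
gives
\[
\|\nu-\sT_F[\nu]\|_\infty\le C_T\max_k\|\eta_k[m]-\eta_k[\nu]\|_2,
\]
with $C_T$ independent of $m$ and $\gamma$. The linear part of $\sT_F$ is
compact on $C([0,T])$, so the range of $I-\sT_F$ is closed. It does not
contain zero. The left-hand side thus has a positive lower bound
independent of $\nu$. Both types occur for large $N$, and the assertion
follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Take $\bar A=9$ and $\mathsf a=\diag(a_k)=\diag(-1,0,4)$, and write
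$\mathsf H=\diag(H_k)$. Let $\Phi$ be the transition matrix of
\eqref{eq:bvp} from $0$ to $T$, in $3\times3$ blocks. The terminal
condition is a linear system for $y(0)$ with determinant
\[
\mathcal D(T)=\det(\Phi_{22}+\mathsf H\Phi_{12}),\qquad\mathcal D(0)=1.
\]
It suffices to make $\mathcal D$ negative at some horizon. It then
vanishes at a smaller one, where the system has no solution or infinitely
many.

We first compute at $Q_k=0$ and $\mathsf H=\diag(h,h,0)$. Let
$\mathcal A=\mathsf a+3\mathbf1\mathbf1^\top$, where
$\mathbf1=(1,1,1)^\top$, and put
$Z=\int_0^Te^{s\mathcal A}e^{s\mathsf a}ds$. Then
$\Phi_{22}=e^{-T\mathsf a}$ and $\Phi_{12}=Ze^{-T\mathsf a}$, so
\begin{equation}
\label{eq:det}
e^{3T}\mathcal D(T)=1+h(Z_{11}+Z_{22})+h^2(Z_{11}Z_{22}-Z_{12}Z_{21}).
\end{equation}
The symmetric matrix $\mathcal A$ has characteristic polynomial
$(\lambda-2)(\lambda^2-10\lambda-6)$. Its eigenvalues are
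$\lambda_1=5-\sqrt{31}<0$, $\lambda_2=2$ and $\lambda_3=5+\sqrt{31}$,
with eigenvectors $v_l=((\lambda_l-a_k)^{-1})_k$. For $j,k\in\{1,2\}$,
\[
Z_{jk}=\sum_{l=1}^3\frac1{|v_l|^2}\,\frac1{\lambda_l-a_j}\,
\frac{e^{(\lambda_l+a_k)T}-1}{\lambda_l^2-a_k^2}.
\]
In the Cauchy--Binet expansion of the minor in \eqref{eq:det}, the pair
$l=2,3$ contributes the exponent $\lambda_2+\lambda_3+a_1+a_2=\lambda_3+1$.
All other exponents are at most $\lambda_3$. Therefore
\[
\lim_{T\to\infty}\frac{Z_{11}Z_{22}-Z_{12}Z_{21}}{e^{(\lambda_3+1)T}}
=\frac1{|v_2|^2|v_3|^2}
\Bigl(\frac1{3\lambda_3}-\frac1{2(\lambda_3+1)}\Bigr)
\Bigl(\frac1{3\lambda_3^2}-\frac1{4(\lambda_3^2-1)}\Bigr).
\]
Since $\lambda_3>2$, the first bracket is negative and the second is
positive. Fix $T_0$ for which the minor is negative, and then $h>0$ so
large that $\mathcal D(T_0)<0$. By continuity, this inequality persists
for sufficiently small positive $Q_1,Q_2,Q_3,H_3$. These coefficients
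satisfy Assumption~\ref{ass:LQ}.
\end{proof}

\section{Convex Costs}
\label{sec:convex}

Lemma~\ref{lem:criterion} does not require an affine response. For a
prescribed mean $m$, consider
\begin{gather*}
dX=\bigl(A_\theta X+b_\theta(m)+B_\theta u\bigr)dt+\sigma_\theta\,dW,
\qquad X_0=x_0,\\
J^\theta(\pi;m)=\bE\Bigl[\int_0^Te^{-\beta t}\Bigl(U_\theta(X_t)
+\frac{R_\theta}2(u_t^2+v_t)-\gamma\mathcal H(\pi_t)\Bigr)dt
+e^{-\beta T}G_\theta(X_T)\Bigr].
\end{gather*}
The density $\pi_t$ has mean $u_t$ and variance $v_t$. It is
progressively measurable for the augmented filtration of $W$, with
integrable second moment and entropy. We write $\bE_t$ for conditional
expectation in this filtration. As before, $\sT_F[m]$ is the $F$-average
of the optimal state means.

\begin{assumption}
\label{ass:convex}
The set $\Theta$ is compact, and $A,B,R,\sigma$ are continuous with
$B\ne0$ and $R>0$. The functions $U_\theta,G_\theta$ are convex and $C^2$,
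with second derivatives bounded uniformly in the type. The functions
$U'_\theta(x),G'_\theta(x),b_\theta(x)$ are continuous in $(\theta,x)$.
For some $\chi\in\{-1,1\}$ and $L>0$, every $\chi b_\theta$ is
nondecreasing and $L$-Lipschitz. Finally,
\begin{equation}
\label{eq:convex-rate}
A_\theta-\frac{B_\theta^2}{R_\theta}\inf_xG''_\theta(x)\le\frac\beta2.
\end{equation}
\end{assumption}

Condition \eqref{eq:convex-rate} holds whenever $A\le\beta/2$. The state
costs need not be strictly convex, the noise may vanish, and $L$ is
arbitrary.

\begin{theorem}
\label{thm:convex}
Under Assumption~\ref{ass:convex}, the map $\sT_F$ has exactly one fixed
point for every $T>0$ and every type law $F$. The estimates
\eqref{eq:residual}--\eqref{eq:convergence} hold with $\rho=\beta/2$.
\end{theorem}

\begin{proof}
For a given action mean, the optimal density is
$\mathcal N(u_t,\gamma/R)$. Up to a constant, the action and entropy
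terms then equal $Ru_t^2/2$. The reduced cost $J_\theta(u)$ is continuous
and strongly convex on the square-integrable progressive controls, with a
modulus independent of the type. It has a unique minimizer $u_\theta$,
and for a constant $C_0$,
\[
\|u_\theta-u_{\vartheta}\|_{L^2}
\le C_0\|\nabla J_\theta(u_\vartheta)\|_{L^2}.
\]
The right-hand side tends to zero as $\theta\to\vartheta$, by dominated
convergence and the linear growth of $U',G'$. Thus the optimal mean
depends continuously on $\theta$ in $H^1(0,T)$. The map $\sT_F$ is well
defined, and it suffices to prove \eqref{eq:criterion} for each type.

Put $a=A-\beta/2$ and $g=B^2/R$. For $m_1\ge m_2$, let $(X^1,u^1)$ and
$(X^2,u^2)$ be the optimal pairs, and set
\[
(x,y,\phi)=\chi e^{-\beta t/2}
\bigl(X^1-X^2,\ B(u^1-u^2),\ b(m_1)-b(m_2)\bigr).
\]
The forcing $\phi$ is deterministic and
$0\le\phi\le Le^{-\beta t/2}(m_1-m_2)$. Subtracting the state equations
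and the first-order conditions gives
\begin{equation}
\label{eq:linearized}
\dot x=ax+y+\phi,\quad x(0)=0,\qquad
y_t=-\bE_t\Bigl[\int_t^Te^{a(s-t)}q_sx_s\,ds+e^{a(T-t)}\mathsf hx_T\Bigr].
\end{equation}
Here $q_s$ is the average of $gU''$ between $X^2_s$ and $X^1_s$, and
$\mathsf h$ is the corresponding terminal average of $gG''$. Both are
bounded, with $q\ge0$ and $\mathsf h\ge a^+=\max(a,0)$.

We now hold $q,\mathsf h$ fixed and allow any bounded deterministic
forcing. System \eqref{eq:linearized} is the first-order condition for
minimizing the strictly convex functional
$\bE[\int_0^T(y^2+qx^2)dt+\mathsf hx_T^2]$. It therefore has at most one
square-integrable solution. We construct it from the stochastic Riccati
equation (cf.\ \cite{Bis76})
\[
-d\Pi=(2a\Pi-\Pi^2+q)dt-\Lambda\,dW,\qquad\Pi_T=\mathsf h.
\]
The driver is nonnegative at $a^+$ and nonpositive at a sufficiently
large constant $M\ge\mathsf h$. Truncate its argument to $[a^+,M]$.
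Existence and comparison for Lipschitz backward equations
\cite[Theorems~2.1 and~2.2]{EPQ97} give a solution with
$a^+\le\Pi\le M$, so the truncation is inactive. Define
\begin{equation}
\label{eq:feedback}
\eta_t=\bE_t\int_t^Te^{\int_t^s(a-\Pi)}\Pi_s\phi_s\,ds,\qquad
\dot x=(a-\Pi)x-\eta+\phi,\qquad y=-\Pi x-\eta,
\end{equation}
with $x(0)=0$. These processes are bounded, and $x$ has finite variation.
The product rule gives $dy=(qx-ay)dt+d\mathcal M$ for a martingale
$\mathcal M$, with $y_T=-\mathsf hx_T$. Thus \eqref{eq:feedback} is the
solution of \eqref{eq:linearized}. It is linear in $\phi$.

Put $p=ax+y=(a-\Pi)x-\eta$. For $\phi\ge0$, we claim that
\begin{equation}
\label{eq:claim}
\bE p_\tau\le0\quad(0\le\tau\le T),\qquad x_T\ge0.
\end{equation}
Fix $\tau$. By linearity, we may treat the parts of $\phi$ before and
after $\tau$ separately.

Suppose first that $\phi=0$ on $(\tau,T]$, so that $\eta_\tau=0$. Since
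$q\ge0$, the process $\Pi_t\exp\int_0^t(2a-\Pi)$ is a supermartingale. As
$\phi$ is deterministic and nonnegative, it follows that
\[
\eta_t\le\Pi_t\zeta_t,\qquad
\zeta_t=\int_t^\tau e^{-a(s-t)}\phi_s\,ds,\qquad t\le\tau.
\]
Using $\dot\zeta=a\zeta-\phi$, we obtain
\[
\frac d{dt}(x+\zeta)=(a-\Pi)(x+\zeta)+\Pi\zeta-\eta\ge(a-\Pi)(x+\zeta).
\]
The initial value is nonnegative and $\zeta_\tau=0$, so $x_\tau\ge0$.
Hence $p_\tau=(a-\Pi_\tau)x_\tau\le0$. The choice $\tau=T$ proves the
second assertion in \eqref{eq:claim} for every $\phi\ge0$.

Suppose next that $\phi=0$ on $[0,\tau]$. Since $\eta\ge0$, equation
\eqref{eq:feedback} gives $x\le0$ on this interval. There
$dp=(a^2+q)x\,dt+d\mathcal M$, and consequently
\[
\bE p_\tau=-\eta_0+\bE\int_0^\tau(a^2+q_t)x_t\,dt\le0.
\]
This proves \eqref{eq:claim}.

For the original forcing, we have
$\frac d{dt}\bE x=\bE p+\phi\le Le^{-\beta t/2}(m_1-m_2)$. Thus
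$w=e^{\beta t/2}\bE x$ satisfies \eqref{eq:criterion} with
$\rho=\beta/2$. We integrate over types and apply
Lemma~\ref{lem:criterion}.
\end{proof}

\section{An Illustration}
\label{sec:illustration}

The example in \cite[Section~6]{Liu26} has $\Theta=[0,1]$, $\beta=0.2$ and
\begin{gather*}
A=-0.4+0.2\theta,\quad\bar A=0.1+0.1\theta,\quad B=0.8+0.4\theta,\\
C=0.1+0.05\theta,\quad\bar C=0.7+0.2\theta,\quad D=0.65+0.15\theta,\\
R=1+0.3\theta,\quad Q=1+0.4\theta,\quad H=1+0.2\theta.
\end{gather*}
Contraction is verified there at $T=0.6$. We check that
Assumption~\ref{ass:main} holds at every horizon.

Since $-0.5\le a<0$, we have $\psi(H)\ge\Delta H>0$. Also $H\le Q$ and
$CDK\le C(B+DC)/D<0.31$. Hence
\[
f(H)-\frac{H\psi(H)}{R+D^2H}=\bigl(-a-C^2+CDK(T)\bigr)H-Q<0,
\]
which gives \eqref{eq:algebraic}.

The bounds $(B+DC)^2\le0.75+\theta$ and $R+0.7D^2\ge1.29$ give
\[
f(0.7)\le0.7+0.38(0.75+\theta)-1-0.4\theta<0.
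\]
Thus $P\ge0.7$ for every $T$. Now $b^\eta=\bar A-\bar C(BDP-CR)/\hR$ is
decreasing in $P$, and
\[
\bar C(0.7BD-CR)\ge0.18(1+\theta)>\bar A(R+0.7D^2).
\]
So $b^\eta<0$ and $C\bar C>0$, and Corollary~\ref{cor:horizons} applies
with $\chi=-1$. The example has a unique equilibrium for every horizon,
every type law and every real multiple of $(\bar A,\bar C)$.

\section{Conclusions}
\label{sec:conclusions}

Unique solvability of each type does not imply unique solvability of a
mixture. The inequalities \eqref{eq:criterion} do pass to mixtures, and
they give a unique equilibrium with no restriction on the coupling
strength. Neither the sign condition nor the rate condition can be
deleted from Theorem~\ref{thm:main}, but we do not claim that they are
necessary for a given population. The estimates deteriorate as $LT$
grows, and the proofs use a scalar state and a single population mean.

\end{document}
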